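# Upper and lower error bounds for randomized Jarratt-type approximations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equations in a real Banach space with a Lipschitz first derivative and Kantorovich parameter $h\le 1/3$. We ask how accurate a randomized method can be if it uses $k$ values of the operator and $N\ge 2k$ values of its derivative. In normalized variables, the least error that can be guaranteed with probability $1/2$ is $h(h\rho)^{2^k-1}$, where $\rho=N^{-2+1/p+o(1)}$ and $p$ is the supremum of the Rademacher types of the space. If this supremum is attained, we determine $\rho$ up to constant factors, uniformly in $k$, $N$ and the failure probability $\delta\le1/2$. An example gives the dependence on the dimension for the maximum norm.

*Keywords:* Nonlinear equations in Banach spaces; Multipoint methods; Randomized methods; Lower bounds; Rademacher type

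*AMS classification:* 65J15; 65Y20; 46B07

## 1. Introduction

A Jarratt-type iteration spends one value of an operator and several values of its derivative on each step. It is therefore intended for equations whose derivative is the cheaper of the two to evaluate [18]. For an equation $F(x)=0$ between Banach spaces, Argyros et al. [1] proposed the scheme

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
H_n&=F'(x_n)^{-1}\big[F'\big(x_n+\tfrac23(y_n-x_n)\big)-F'(x_n)\big],\\
x_{n+1}&=y_n-\tfrac34H_n\big[I-\tfrac32H_n\big](y_n-x_n),
\end{aligned}\tag{1}
$$

which has order four for smooth $F$. Ezquerro and Hernández [8] assumed only that

$$
\|F'(x_0)^{-1}\|\le a,\qquad \|F'(x)-F'(y)\|\le K\|x-y\|,\quad x,y\in\Omega. \tag{2}
$$

They obtained R-order at least two when $h=aK\|y_0-x_0\|<0.300637\ldots$ and the convex domain $\Omega$ contains a certain ball about $x_0$. A local analysis under Hölder conditions is given in [2].

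For smooth scalar equations, further derivative values raise the order [4]. The recent bounds on the order in [5, 6] concern deterministic methods without memory and analytic equations. These results do not say how far (1) can be improved under (2) if more nodes, adaptive nodes or random nodes are allowed.

The corresponding question for integrals is well understood. With $N$ values of a Lipschitz function, random nodes reduce the error from $N^{-1}$ to $N^{-3/2}$ (Bakhvalov [3]). Kunsch and Rudolf [12] found the dependence on the confidence level. For Banach space valued integrals and initial value problems, the gain is governed by the Rademacher type (Heinrich and Hinrichs [11], Heinrich [10]). These are the closest earlier results, and they correspond to using a single value of $F$.

In this note we treat any number $k$ of values of $F$. The upper bound comes from repeated randomized quadrature. Our main result is the lower bound, which holds for arbitrary adaptive randomized methods and faces three obstacles when $k\ge2$. One value of $F$ can solve a whole integration problem. Difficult data placed near the solution can disclose its position to the derivative evaluations. Finally, a Banach space need not have smooth bump functions with which to localize such data. We overcome these by means of a tree of false solutions and a smoothed seminorm.

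We denote the closed ball with centre $x$ and radius $r$ by $\overline{B(x,r)}$. Let $X\neq\{0\}$ be a real Banach space, $0<h\le1/3$ and $R=h+\frac32h^2\le\frac12$. Let $\mathcal K_h$ be the class of differentiable operators $F:\Omega\to X$, with $\Omega\supset\overline{B(0,R)}$ open and convex, such that

$$
F'(0)=I,\qquad \|F(0)\|\le h,\qquad \|F'(x)-F'(y)\|\le\|x-y\|,\quad x,y\in\Omega .
$$

The hypotheses of [8] reduce to these when $F$ is replaced by $aKF'(x_0)^{-1}F(x_0+x/(aK))$, because the ball required there has radius at least $(1+\frac32h)\|y_0-x_0\|$. The map $x-F(x)$ is a $\frac12$-contraction of $\overline{B(0,R)}$ into itself. So $F$ has exactly one zero $x^*$ in this ball, and on the ball

$$
\|F'(x)^{-1}\|\le(1-\|x\|)^{-1}\le2,\qquad \|x-x^*\|\le2\|F(x)\|. \tag{3}
$$

A deterministic *$(k,N)$-method* evaluates $F$ at most $k$ times and $F'$ at most $N$ times, and then returns a point $\hat x$. An evaluation of $F'$ yields the whole linear operator. Each point, each choice between $F$ and $F'$, and the output may depend arbitrarily on all earlier answers. No other work is counted. A randomized $(k,N)$-method is a random choice, independent of $F$, of a deterministic one, with measurable error for each $F$.

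With independent random signs $\varepsilon_i$, and for $0\le\delta\le1/2$, put

$$
T(n)=\sup_{\|v_i\|\le1}\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iv_i\Big\|,\qquad
\lambda_\delta(A)=\frac{\min\{N,\;A+\sqrt{N\log(1/\delta)}\}}{N^2},
$$

where $\lambda_0(A)=1/N$. The function $T$ is nondecreasing and $1\le T(n)\le n$. The letters $c,C$, with or without subscripts, denote positive absolute constants, which we do not try to optimize.

## 2. A convergence theorem

Given a point $x$ and an integer $m\ge1$, choose independent nodes $t_i$ uniformly in $[(i-1)/m,\,i/m]$, $1\le i\le m$, and define

$$
\begin{aligned}
&u_0=x,\qquad u_{i+1}=u_i-\tfrac1mF'(u_i)^{-1}F(x),\qquad y=u_m,\\
&x_+=y-F'(y)^{-1}\Big[F(x)+\frac1m\sum_{i=1}^mF'\big(x+t_i(y-x)\big)(y-x)\Big].
\end{aligned}\tag{4}
$$

The first line is Euler's method for the classical continuation equation. The second is a Newton step in which $F(y)$ is estimated by stratified sampling. The step uses one value of $F$ and $2m+1$ values of $F'$. Unlike (1), it inverts several derivatives.

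Start from $x_0=0$ and put $m_j=\lfloor N/2^{j+2}\rfloor$. For $j=1,\dots,k$, obtain $x_j$ from $x_{j-1}$ by (4) with $m=m_j$ if $m_j\ge32$, and by a Newton step otherwise.

**Theorem 2.1.** *Let $F\in\mathcal K_h$, $k\ge1$ and $N\ge2k$. The process above is a well-defined $(k,N)$-method whose points lie in $\overline{B(0,R)}$. For every $0\le\delta\le1/2$, with probability at least $1-\delta$,*

$$
\|x_k-x^*\|\le h\big(Ch\,\lambda_\delta(T(N))\big)^{2^k-1}.
$$

*For $\delta=0$ the estimate holds for every choice of the nodes.*

**Proof.** The number of derivative values is at most $2\sum m_j+k\le N/2+k\le N$.

Put $\Delta(x)=(1-\|x\|)^2-2\|F(x)\|$. Then

$$
\Delta(0)-(1-R)^2\ge h^2\big(2-3h-\tfrac94h^2\big)\ge\tfrac34h^2. \tag{5}
$$

Suppose that $\|x\|\le R$, $\Delta(x)\ge(1-R)^2$ and $\eta=\|F(x)\|\le h$. Let $s_0=\|x\|$ and $s_{i+1}=s_i+\eta/(m(1-s_i))$, so that

$$
(1-s_i)^2=\Delta(x)+2\eta\Big(1-\frac im\Big)+\sum_{l<i}(s_{l+1}-s_l)^2 .
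$$

If $i<m$ and $s_i\le R$, this identity gives $s_{i+1}-s_i\le(1-s_i)/2$. Hence $s_{i+1}<1$, and the identity then gives $s_{i+1}\le R$. By (3) and induction, $\|u_i\|\le s_i$ and $\|u_{i+1}-u_i\|\le s_{i+1}-s_i\le2\eta/m$. Adding Taylor's formulas for the $m$ substeps, we find $\|F(y)\|\le\frac12\sum_{l<m}(s_{l+1}-s_l)^2$. Consequently,

$$
\|y-x\|\le2\eta,\qquad \|F(y)\|\le2\eta^2/m,\qquad \Delta(y)\ge\Delta(x). \tag{6}
$$

The case $m=1$ of (6) covers a Newton step.

The bracket in (4) equals $F(y)+Z$, where $Z=\sum_{i=1}^m Z_i$ and

$$
Z_i=\int_{(i-1)/m}^{i/m}\big[F'(x+t_i(y-x))-F'(x+t(y-x))\big](y-x)\,dt .
$$

Given $x$, the $Z_i$ are independent, have mean zero, and satisfy $\|Z_i\|\le2\eta^2/m^2$. In particular $\|x_+-y\|\le8\eta^2/m$.

Suppose now that $m\ge32$ and $\Delta(x)-22\eta^2/m\ge(1-R)^2$. Then $\|x_+\|<1$ and $(1-\|x_+\|)^2\ge\Delta(x)-16\eta^2/m$, so $\|x_+\|\le R$. Taylor's formula at $y$ and $\eta\le1/3$ give

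$$
\|F(x_+)\|\le\|Z\|+\frac{4\eta^2}{m^2}\le\frac{3\eta^2}{m}\le\frac{\eta}{32},\qquad
\Delta(x_+)\ge\Delta(x)-\frac{22\eta^2}{m}. \tag{7}
$$

Thus the residuals never increase, and all the steps together lower $\Delta$ by at most $\frac{22}{32}h^2\sum_{i\ge0}32^{-2i}<\frac34h^2$. By (5) and induction, our suppositions hold at every step, and the process is well defined.

We now estimate $Z$. The symmetrization inequality [13] gives

$$
\mathbb E\|Z\|\le2\,\mathbb E\Big\|\sum\varepsilon_iZ_i\Big\|\le4\eta^2T(m)/m^2 .
$$

Changing one node changes $\|Z\|$ by at most $B=4\eta^2/m^2$. By the bounded differences inequality [15], $\|Z\|$ exceeds its mean by more than $B\sqrt{mt/2}$ with probability at most $e^{-t}$. So at step $j$, with conditional probability at least $1-2^{-j}\delta$,

$$
\|Z\|\le\frac{2\eta^2}{m^2}\min\Big\{m,\;2T(m)+\sqrt{2m\log(2^j/\delta)}\Big\}.
$$

For $\delta=0$ this holds for all nodes.

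Write $\lambda=\lambda_\delta(T(N))\ge N^{-2}$ and $\eta_j=\|F(x_j)\|$. In a step of type (4) we have $N/2^{j+3}\le m\le N$, and also $\log(2^j/\delta)\le(j+1)\log(1/\delta)$. Hence (7) yields $\eta_j\le C_1^{\,j}\lambda\eta_{j-1}^2$, with $C_1\ge1$. In a Newton step $N<2^{j+7}$, so (6) yields the same inequality if $C_1$ is large enough. With probability at least $1-\delta$, it holds for all $j\le k$. Since $\sum_{j\le k}j2^{k-j}\le2(2^k-1)$, we obtain $\eta_k\le h(C_1^2h\lambda)^{2^k-1}$. The theorem follows from (3). □

## 3. A lower bound

**Theorem 3.1.** *Let $k\ge1$, $1\le D\le N$ and $0\le\delta\le1/2$. Suppose that vectors $v_1,\dots,v_D$ in the unit ball of $X$ satisfy, for some $\theta>0$,*

$$
\Big\|\sum_{l=1}^D\alpha_lv_l\Big\|\ge\theta\sum_{l=1}^D|\alpha_l|,\qquad \alpha\in\mathbb R^D. \tag{8}
$$

*Then for every randomized $(k,N)$-method there is $F\in\mathcal K_h$ such that, with probability greater than $\delta$,*

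$$
\|\hat x-x^*\|\ge h\big(ch\,\lambda_\delta(\theta\sqrt{DN})\big)^{2^k-1}.
$$

*The operator is defined on all of $X$, and the method may evaluate it and its derivative anywhere.*

Condition (8) always holds with $D=\theta=1$.

**Proof.** As in [3], we average over a finite family of operators. It suffices to construct a random operator on which every deterministic method has the stated error with probability greater than $\delta$.

*Step 1: a smoothed seminorm.* We may take $\theta\le1$ to be the largest constant in (8). By the Hahn–Banach theorem, for each $\sigma\in\{-1,1\}^D$ there is a functional $\ell_\sigma$ of norm at most one with $\ell_\sigma(v_l)=\theta\sigma_l$. Choose these so that $\ell_{-\sigma}=-\ell_\sigma$. Then $|x|=\max_\sigma\ell_\sigma(x)$ is a seminorm, with

$$
|x|\le\|x\|,\qquad \Big|\sum\alpha_lv_l\Big|=\theta\|\alpha\|_1 .
$$

Since equality is attained in (8) at some $\alpha\ne0$, there is a vector $e$ with $|e|=\|e\|=1$.

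For $r>0$ we use the familiar exponential smoothing of a maximum [17] (smoothed maxima also appear in lower bounds for convex optimization [9]):

$$
\psi_r(x)=\frac rD\log\sum_\sigma\exp\big(D\ell_\sigma(x)/r\big).
$$

Its first derivative is a weighted mean of the $\ell_\sigma$, and its second derivative is $D/r$ times their covariance. Therefore

$$
|x|\le\psi_r(x)\le|x|+r,\qquad \|\psi_r'\|\le1,\qquad \|\psi_r''\|\le D/r. \tag{9}
$$

*Step 2: a tree of possible solutions.* For $1\le j\le k$, let $q_j,\kappa_j,n_j$ be positive integers with $q_j\kappa_j\le n_j$, to be chosen later. Put

$$
M_j=2Dn_j,\qquad r_1=\frac h{96},\qquad r_{j+1}=\frac{\kappa_j\theta D}{24M_j^2}\,r_j^2. \tag{10}
$$

Let $\mathcal C_j$ be a maximal subset of $\{1,\dots,q_j\}^D$ whose points are at mutual $\ell_1$-distance at least $D$. At most $2^D\sum_{\alpha\in\mathbb Z^D}2^{-\|\alpha\|_1}=6^D$ integer vectors satisfy $\|\alpha\|_1<D$. Hence $\#\mathcal C_j\ge(q_j/6)^D$. If $D=1$, then $\#\mathcal C_j=q_j$.

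We define a tree of depth $k+1$. The top node, of depth $0$, has $16$ children, with centres $ihe/16$, $1\le i\le16$. A node $\nu$ of depth $j\in\{1,\dots,k\}$ and centre $z_\nu$ has one child for each $\alpha\in\mathcal C_j$, with centre

$$
z_{\nu\alpha}=z_\nu+\frac{\kappa_jr_j^2}{4M_j^2}\sum_l\alpha_lv_l .
$$

The *cell* of a node of depth $j\ge1$ is $U_\nu=\{x:|x-z_\nu|<3r_j\}$, and its *core* is $\{x:|x-z_\nu|\le r_j\}$.

By (10), the centres of the children of a node of depth $j\ge0$ are at mutual $|\cdot|$-distance at least $6r_{j+1}$, so their cells are disjoint. For $j\ge1$ these cells lie in the parent's core, because

$$
|z_{\nu\alpha}-z_\nu|+3r_{j+1}\le\frac{r_j^2}{8M_j}+\frac{r_j^2}{16M_j}\le r_j .
$$

The origin belongs to no cell. Nothing so far is random.

*Step 3: the random operator.* Independently for each node $\nu$ of depth at most $k$, select one child uniformly, and call its index the *label* of $\nu$. Following the labels from the top gives a path $\nu_0,\nu_1,\dots,\nu_{k+1}$.

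Let $\nu$ be any node of depth $j\in\{1,\dots,k\}$, on this path or not, and let $\alpha$ be its label. Fill an urn with $n_j+\kappa_j\alpha_l$ copies of $v_l$ and $n_j-\kappa_j\alpha_l$ copies of $-v_l$, for each $l$. Let the list $V_{\nu,1},\dots,V_{\nu,M_j}$ be a uniformly random ordering of this urn, independent of the other nodes. Divide $[2r_j,3r_j]$ into equal intervals $J_1,\dots,J_{M_j}$, and set

$$
\Phi_\nu(t)=\frac12\sum_{i=1}^{M_j}V_{\nu,i}\int_t^\infty\operatorname{dist}(\tau,\mathbb R\setminus J_i)\,d\tau,\qquad
g_\nu(x)=\Phi_\nu\big(\psi_{r_j}(x-z_\nu)\big).
$$

By (9), $g_\nu$ vanishes outside $U_\nu$. On the core of $\nu$ it has the constant value

$$
\frac{r_j^2}{8M_j^2}\sum_iV_{\nu,i}=z_{\nu\alpha}-z_\nu .
$$

Define

$$
F(x)=x-z_{\nu_1}-\sum_{1\le\operatorname{depth}\nu\le k}g_\nu(x).
$$

The function $\Phi_\nu'$ is $\frac12$-Lipschitz and bounded by $r_j/(4M_j)$. By (9), $g_\nu'$ has Lipschitz constant at most $\frac12+D/(4M_j)\le1$. Here the smallness of $\Phi_\nu'$ compensates for the factor $D$ in (9).

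Moreover, $g_\nu'$ vanishes outside the open *shell* $\{x:2r_j<\psi_{r_j}(x-z_\nu)<3r_j\}$. This shell lies in the cell of $\nu$ and misses its core, so all the shells are disjoint. A segment joining two different shells contains a point that is in no shell, and $F'=I$ at that point. Splitting the segment there shows that $F'$ is $1$-Lipschitz on $X$. Also $F'(0)=I$ and $\|F(0)\|=\|z_{\nu_1}\|\le h$. Thus $F\in\mathcal K_h$.

At $z_{\nu_{k+1}}$ only the terms $g_{\nu_1},\dots,g_{\nu_k}$ can be nonzero. Their sum telescopes, and $F(z_{\nu_{k+1}})=0$. Since $\|F'-I\|\le r_1<1$ on $X$, this is the only zero, so $x^*=z_{\nu_{k+1}}$.

*Step 4: what a method learns.* Fix a deterministic method. We may assume that it evaluates $F$ exactly $k$ times, at $w_1,\dots,w_k$, and we write $w_{k+1}=\hat x$. Its answers are determined by the following record.

- An evaluation of $F$ at $w$ *opens* the top node and every node of depth at most $k$ whose cell contains $w$. Their labels and lists are recorded in full.
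- An evaluation of $F'$ at $x$ depends on at most one entry $V_{\nu,i}$, where $(\nu,i)$ is determined by $x$ alone. This entry is recorded. If it is new, we call it a *draw* from $\nu$.

Given all the labels and the record so far, the unrecorded entries of each list are a uniformly random ordering of what remains in its urn. So the draws from a node are distributed as draws without replacement, whichever positions the method chooses.

Let $G_j$ be the event that $w_i\notin U_{\nu_i}$ for all $1\le i\le j$, and let $G_0$ be the sure event. The cells along the path are nested. Hence, on $G_j$ with $j\le k$, the node $\nu_j$ is still unopened when $w_{j+1}$ is chosen. On $G_{k+1}$ we have $\|\hat x-x^*\|\ge3r_{k+1}$.

Put $\Lambda=\min\{N,\log(1/\delta)\}\ge\log2$. For each of the two values

$$
\text{(a)}\quad\mu=\theta\sqrt{DN}/N^2,\qquad\qquad\text{(b)}\quad\mu=\sqrt{N\Lambda}/N^2,
$$

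we shall choose the parameters so that, for some $C_2\ge1$,

$$
\mathbb P(G_{k+1})>\delta,\qquad r_{j+1}\ge C_2^{-j^2}\mu\,r_j^2\quad(1\le j\le k). \tag{11}
$$

This will prove the theorem. Indeed, $\sum_{j\ge1}j^22^{-j}=6$ and $2^k\le2(2^k-1)$, so (11) gives

$$
r_{k+1}\ge\big(h/(96C_2^6)\big)^{2^k}\mu^{2^k-1}\ge h(c_1h\mu)^{2^k-1},
$$

and one of the two values of $\mu$ is at least $\frac12\lambda_\delta(\theta\sqrt{DN})$.

*Step 5: case (a).* Take

$$
\kappa_j=\kappa=\lceil\sqrt{N/D}\,\rceil,\qquad q_j=\lceil6\exp(16j^2)\rceil,\qquad n_j=q_j\kappa^2 .
$$

Then $2N\le M_j\le8q_jN$, and (10) gives the second part of (11).

We first bound the probability of guessing the label of a node of depth $j\ge1$ from $N$ draws. Fix the label. Let $p_v$ be the initial proportion in the urn of the vector $v\in\{\pm v_l\}$, and let $p_v^{(i)}$ be its proportion after $i<N$ draws. Then

$$
\Big|p_v-\frac1{2D}\Big|\le\frac1{2D\kappa},\qquad
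\mathbb Ep_v^{(i)}=p_v,\qquad
\operatorname{Var}p_v^{(i)}\le\frac{ip_v}{(M_j-i)^2}\le\frac{p_v}N .
$$

Relative entropy is bounded by the $\chi^2$-divergence. By the chain rule, the relative entropy of the $N$ draws with respect to $N$ independent uniform choices from $\{\pm v_l\}$ is therefore at most

$$
\sum_{i<N}2D\sum_v\mathbb E\Big(p_v^{(i)}-\frac1{2D}\Big)^2\le\frac N{\kappa^2}+2D\le3D .
$$

So the mutual information $\mathcal I$ between the label and the draws is at most $3D$. By Fano's inequality [7], any guess is correct with probability at most

$$
\frac{\mathcal I+\log2}{\log\#\mathcal C_j}\le\frac{4D}{16j^2D}=\frac1{4j^2}. \tag{12}
$$

Now let $1\le j\le k$. Condition on the labels of depth less than $j$, which determine $\nu=\nu_j$, and on the data of all nodes other than $\nu$. The data of $\nu$ keep their distribution. Run the method until it chooses $w_{j+1}$, and abandon the run if it opens $\nu$ first. This run depends only on at most $N$ draws from $\nu$. On $G_j\setminus G_{j+1}$ it is not abandoned, and $w_{j+1}\in U_{\nu_{j+1}}$ identifies the label of $\nu$. By (12), $\mathbb P(G_j\setminus G_{j+1})\le1/(4j^2)$.

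Derivative values are independent of the top label, so $\mathbb P(G_0\setminus G_1)\le1/16$. Consequently,

$$
\mathbb P(G_{k+1})\ge1-\frac1{16}-\frac{\pi^2}{24}>\frac12\ge\delta .
$$

*Step 6: case (b).* Apply Steps 1–4 with $D=\theta=1$ and any unit vector $v_1$. Take

$$
\kappa_j=\kappa=\lceil\sqrt{N\Lambda}\,\rceil,\qquad q_j=2^{j+4},\qquad n_j=8q_jN .
$$

Then $\kappa\le N$ and $\kappa^2\le4N\Lambda$. Again (10) gives the second part of (11).

Consider a draw from a node of depth $j$ and label $\alpha$, from which $i_+$ copies of $v_1$ and $i_-$ copies of $-v_1$ have already been drawn. Let $p$ be the probability that it yields $v_1$, given the labels and the record, and let $p_0$ be the same probability for a balanced urn:

$$
p=\frac{n_j+\kappa\alpha-i_+}{2n_j-i_+-i_-},\qquad p_0=\frac{n_j-i_+}{2n_j-i_+-i_-}.
$$

Attach to the draw the factor $p_0/p$ if it yields $v_1$, and $(1-p_0)/(1-p)$ otherwise. This factor has conditional mean one and conditional second moment

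$$
1+\frac{(\kappa\alpha)^2}{(n_j+\kappa\alpha-i_+)(n_j-\kappa\alpha-i_-)}\le1+\frac{\kappa^2}{36N^2}\le1+\frac{\Lambda}{9N}.
$$

Let $W$ be the product of all these factors. There are at most $N$ draws in the whole tree, so $\mathbb EW=1$ and $\mathbb EW^2\le e^{\Lambda/9}$.

Let $\mathbb Q$ be the probability with density $W$ with respect to $\mathbb P$. Under $\mathbb Q$, the joint probability of the labels and an initial part of the record is the product of the uniform probability of the labels, a factor $p_0$ or $1-p_0$ for each draw, and a factor for each opening. None of these factors depends on the label of an unopened node. So, given the record, those labels are independent and uniform.

Condition on the record at the time when $w_{j+1}$ is chosen, and on the labels of depth less than $j$. This determines $\nu_j$, $w_{j+1}$ and whether $G_j$ holds. On $G_j$ the label of $\nu_j$ is still uniform. Hence $\mathbb Q(G_j\setminus G_{j+1})\le2^{-j-4}$ for $0\le j\le k$, and $\mathbb Q(G_{k+1})\ge7/8$. By the Cauchy–Schwarz inequality,

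$$
\mathbb P(G_{k+1})\ge\frac{\mathbb Q(G_{k+1})^2}{\mathbb EW^2}\ge\frac{49}{64}e^{-\Lambda/9}>\delta .
$$

The last inequality is clear for $\delta=0$. For $0<\delta\le1/2$ it follows from $e^{-\Lambda}\ge\delta$ and $\delta^{8/9}<49/64$. This establishes (11) in both cases. □

We now compare the two theorems. Consider the infimum of the errors that a randomized $(k,N)$-method can guarantee, with probability at least $1-\delta$, for each $F\in\mathcal K_h$. We write it as

$$
h(h\rho_\delta)^{2^k-1}.
$$

Recall that $X$ has *type* $p\in[1,2]$ if $\mathbb E\|\sum\varepsilon_iv_i\|\le\tau(\sum\|v_i\|^p)^{1/p}$ for some $\tau$ and all finite families $(v_i)$. Let $p_X$ be the supremum of these $p$.

**Corollary 3.2.** *Let $N\ge2k$ and $0\le\delta\le1/2$.*

(i) *In every space $X$,*

$$
\frac{c\,\lambda_\delta(T(N))}{\log^2(2N)}\le\rho_\delta\le C\lambda_\delta(T(N)).
$$

(ii) *As $N\to\infty$, $\rho_{1/2}=N^{-2+1/p_X+o(1)}$, uniformly in $h$ and $k\le N/2$.*

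(iii) *If $X$ has type $p_X$, then $\rho_\delta\asymp\lambda_\delta(N^{1/p_X})$, with constants depending only on the type constant $\tau$.*

**Proof.** The upper bounds follow from Theorem 2.1, since type $p$ implies $T(N)\le\tau N^{1/p}$.

For the lower bound in (i) we use the form of Elton's theorem due to Mendelson and Vershynin [16]. Suppose that $N$ vectors of the unit ball satisfy $\mathbb E\|\sum\gamma_iv_i\|\ge\beta N$, with independent standard Gaussian $\gamma_i$. Then there are $s,t\in[c\beta,1]$ with $st\log^{1.6}(2/t)\ge c\beta$ such that some $D\ge s^2N$ of the vectors satisfy (8) with $\theta=t$. Gaussian averages are at least $\sqrt{2/\pi}$ times Rademacher averages, so we may take $\beta=T(N)/(2N)\ge1/(2N)$. Then $\theta\sqrt{DN}\ge stN\ge c_2T(N)/\log^2(2N)$, and Theorem 3.1 applies.

For (ii) and (iii), take $D=\theta=1$ if $p_X=2$. Otherwise $X$ is infinite-dimensional, and by the Maurey–Pisier theorem [14] it has a subspace $2$-isomorphic to $\ell_{p_X}^N$. So (8) holds with $D=N$ and $\theta=\frac12N^{1/p_X-1}$. In both cases $\theta\sqrt{DN}\ge\frac12N^{1/p_X}$. □

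We do not know whether the logarithm in (i) can be removed for all spaces. For deterministic methods, the case $\delta=0$ of the two theorems gives a factor of order $1/N$. Thus randomization improves this factor by a power of $N$ if $p_X>1$, and by at most a constant if $p_X=1$.

**Corollary 3.3.** *The bounds of Theorems 2.1 and 3.1 hold for the mean error, with other absolute constants, when $\log(1/\delta)$ is replaced by $2^k$.*

**Proof.** Put $q=2^k-1$. For the lower bound, apply Theorem 3.1 with $\delta=e^{-2^k}\ge e^{-2q}$.

For the upper bound, let $Y=N^2(\|x_k-x^*\|/h)^{1/q}/(Ch)$. The method of Theorem 2.1 does not depend on $\delta$. Hence $Y\le N$, and $\mathbb P\big(Y>T(N)+\sqrt{Nt}\big)\le2e^{-t}$ for all $t\ge0$. It follows that $\mathbb E(Y-T(N))_+^{2q}\le2\,q!\,N^q$. Therefore

$$
(\mathbb EY^q)^{1/q}\le\min\{N,\;T(N)+\sqrt{2qN}\},
$$

which is the required estimate. □

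Finally, we return to (1). Its $k$ steps form a $(k,2k)$-method in which each value of $F$ is followed by two values of $F'$.

**Corollary 3.4.** *Consider a randomized method with $k$ steps, each consisting of one value of $F$ followed by at most two values of $F'$. There is $F\in\mathcal K_h$ on which its error is at least $h(ch)^{2^k-1}$ with probability greater than $1/2$.*

**Proof.** In Step 5, the estimate at depth $j$ involves only the draws made before $w_{j+1}$ is chosen, and there are at most $2j$ of them. Take $D=\theta=1$, and replace $N$ by $2j$ in the parameters of depth $j$. Then $\mathbb P(G_{k+1})>1/2$ and $r_{j+1}\ge C_3^{-j^2}r_j^2$. The conclusion follows as in Step 4. □

So the exponent $2^k$ in the error estimate of [8] cannot be replaced, uniformly on $\mathcal K_h$, by $Q^k$ with $Q>2$, even with other nodes, other weights, memory or randomization. The same evaluations, redistributed as in Theorem 2.1, give the error $h(Ch/k)^{2^k-1}$.

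## 4. Example

Consider systems of $d$ equations in the maximum norm, which is the norm of the example in [8]. Let $N\ge2k$ and $0<\delta\le1/2$.

The usual exponential moment estimate for a maximum gives $T(N)\le\sqrt{2N\log(2d)}$. On the other hand, let $D=\min\{N,1+\lfloor\log_2d\rfloor\}$. Index $2^{D-1}$ of the coordinates by the vectors $\sigma\in\{-1,1\}^D$ with $\sigma_1=1$. Let $v_l$ have the entry $\sigma_l$ in coordinate $\sigma$, and zero in the remaining coordinates. Then (8) holds with $\theta=1$, and the two theorems give

$$
\rho_\delta\asymp\frac1N\min\Big\{1,\sqrt{\frac{\log(d/\delta)}{N}}\Big\},
$$

with absolute constants. Random nodes therefore improve $\rho_\delta$ by a large factor exactly when $N$ is large compared with $\log(d/\delta)$.

In the Euclidean norm $T(N)\le\sqrt N$, and the same formula holds with $d$ replaced by $1$. By Corollary 3.3, the corresponding factor for the mean error is of order $N^{-1}\min\{1,\sqrt{2^k/N}\}$. For the mean error, the gain in this factor is thus at most a constant once $k\ge\log_2N$.

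Lastly, take $k=2$ and $\delta=1/2$. By Corollary 3.2(iii), the least error is of order $h^4N^{-9/2}$ in a Hilbert space, $h^4N^{-4}$ in $L^{3/2}[0,1]$, and $h^4N^{-3}$ in $L^1[0,1]$.
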